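\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Jc{\mathcal{J}}
\def\Nc{\mathcal{N}}
\def\Oc{\mathcal{O}}
\def\Sc{\mathcal{S}}
\def\eps{\varepsilon}

\begin{document}

\title{One Period of Delay in Renewal Can Destroy\\ the Threshold Structure of Optimal Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the model of Kharroubi, Lim and Ly Vath, in which a logistic resource is harvested at a fixed cost and renewed at discrete dates, and we take the renewal yield to be concave. Without delay, we show that at given time and prices the harvesting region is either empty or a half-line of stocks, all of which can be cut to a single level. With a delay of even one period, the obstacle inequality is the only constraint on the shape of the value function that is stable under uniform limits. Every continuous function on an interval that satisfies this inequality is a uniform limit of normalized sections of value functions, and the harvesting regions in that interval converge to its contact set. The parameters, including the concave yield, vary along the sequence. For a linear yield the same approximation holds when the delay is long enough, and a delay of $m$ periods can produce of order $\sqrt m$ different post-harvest levels.
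\end{abstract}

\noindent{\bf MSC Classification (2020): 93E20, 49N25, 49L20, 91B76, 92D25}

\section{Introduction}

Forests and fisheries are often managed by a rule with two numbers: when the stock exceeds a threshold, it is cut to a target. When each harvest has a fixed cost, the justification of this rule goes back to the $K$-convexity of Scarf \cite{S60}, which Jaquette \cite{J74} and Reed \cite{R74} adapted to populations in discrete time. For one-dimensional diffusions, such rules are studied in \cite{A04,LZ24,HSZ26}. Thresholds have also been conjectured, on numerical evidence, when the manager can both harvest and seed \cite{HTPY19}.

Planted trees, however, take time to become harvestable. Kharroubi, Lim and Ly Vath \cite{KLL} account for this with a model in which harvests act at once while renewal orders act after a delay. They characterize the value function by a quasi-variational inequality, prove that it is continuous between renewal dates, and compute the harvesting region numerically. Their theorems leave the form of this region open. Since logistic growth is concave and variable costs are linear, one may hope to add a threshold theorem, at least when the yield of a renewal order is a concave function of its size. We determine how far this is possible.

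Inventory theory points in both directions. Two-level rules survive a delivery lag when all orders are delayed \cite{BS95}, and they survive two delivery modes with consecutive lead times \cite{SYZ03}. For larger gaps between lead times, the base-stock form is lost even in convex problems \cite{WS77}. The negative results closest to ours concern fixed costs. Chen and Simchi-Levi \cite{CS04} show that a second control, the selling price, can destroy $K$-concavity. Rossi, Chen and Tarim \cite{RCT24} give a numerical instance of a capacitated problem with a disconnected ordering region. In both settings a weaker form of Scarf's inequality remains true and restricts the optimal policy.

In the model of \cite{KLL} with a concave yield, we find a dichotomy. Without delay, Scarf's inequality and the threshold form hold for all parameters. This part extends the arguments of \cite{S60,R74,CS04}. Our main result is that, with a delay of one period or more, nothing of the kind remains. On an interval of stocks and for suitable parameters, the normalized value function is arbitrarily close to \emph{any} continuous function allowed by the obstacle inequality, and the harvesting region is close to the corresponding contact set. For the linear yield used in the numerical part of \cite{KLL}, we obtain the same result when the delay is long, with lower bounds that grow with the delay. We know of no earlier result of this kind for harvesting or inventory problems with concave data and a constant fixed cost.

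The examples have long horizons, large stocks and a very volatile renewal cost. They show which general theorems are impossible, and are not meant to describe typical calibrations.

Section \ref{sec2} recalls the model, and Section \ref{sec3} states the results. The examples are described in Section \ref{sec4}. All proofs are gathered in Section \ref{sec5}.

\section{Problem formulation}\label{sec2}

\subsection{The control problem}

Let $B$ and $W$ be independent Brownian motions, with augmented filtration $(\Fc_s)$. Between interventions, the stock $R$, its price $P$ and the renewal cost $Q$ satisfy
\[
dR_s=\eta R_s(\lambda-R_s)ds+\gamma R_sdB_s,\quad
dP_s=P_s(\mu ds+\sigma dW_s),\quad
dQ_s=Q_s(\rho ds+\varsigma dW_s).
\]
The manager, whose wealth is $X$, has two controls up to the horizon $T$.
\begin{itemize}
\item At each date $t_i=iT/n$, $1\le i\le n$, she places an $\Fc_{t_i}$-measurable order $\xi_i\in[0,K]$ and pays $(Q_{t_i}+c_3)\xi_i$. The quantity $g(\xi_i)$ is delivered to the stock at $t_{i+m}$. The integer $m\ge0$ is the \emph{delay}. A natural renewal $g_0\ge0$ is also added at each date.
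\item At stopping times $\tau_k$, strictly after the initial time, she harvests $\Fc_{\tau_k}$-measurable quantities $\zeta_k\ge0$ and receives $(P_{\tau_k}-c_1)\zeta_k-c_2$.
\end{itemize}
A strategy is admissible if $R\ge0$ and $\E[X_T^-]<\infty$. For an initial time $t$, a state $z=(x,r,p,q)$ of $Z=(X,R,P,Q)$ and a list $d$ of pending orders, the value function is
\[
v(t,z,d)=\sup\E[L(Z_T)],\qquad L(z)=x+\big((p-c_1)r-c_2\big)^+.
\]
By a \emph{model} we mean a choice of these data in which $\eta,\lambda,\gamma,\mu,\sigma,\rho,\varsigma,c_1,c_2,c_3,K$ are positive and $g:\R_+\to\R_+$ is nondecreasing, Lipschitz and \emph{concave}. Only concavity is added to the assumptions of \cite{KLL}.

Set $\Hc v(t,z,d)=\sup_{0\le a\le r}v(t,x+(p-c_1)a-c_2,r-a,p,q,d)$. We use the following results from Sections 2.2, 3 and 5.1 of \cite{KLL}.
\begin{enumerate}[(F1)]
\item The value is unchanged if every harvest is required to have nonnegative net revenue. All controlled stocks are bounded by one random variable with finite moments of every order.
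\item For $t\in[t_k,t_{k+1})$, $0\le k<n$, the function $v$ is continuous and $v\ge\Hc v$.
\item For every strategy as in (F1) and every stopping time $\vartheta\in[t,T]$, we have $v(t,z,d)\ge\E[v(\vartheta,Z_\vartheta,d_\vartheta)]$, where $d_\vartheta$ lists the orders pending at $\vartheta$. For each $\eps>0$, one strategy satisfies the reverse inequality up to $\eps$ for all $\vartheta$.
\end{enumerate}

Call a strategy \emph{simple} if its number of harvests is bounded. Dropping all harvests after the $k$-th can only increase the stock. By (F1) and monotone convergence, $v$ is therefore the supremum over simple strategies. We let deliveries precede harvests made at the same time. A simple strategy can then be described by its orders, its harvesting times and the harvested \emph{fractions} of the stock, and all fractions in $[0,1]$ are admissible.

\subsection{Sections and harvesting sets}

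For a continuous function $\phi$ on an interval starting at $0$, let $D\phi(y)=\max_{[0,y]}\phi-\phi(y)$. A \emph{section} of a model is a function
\[
U(r)=v(t,0,r,p,q,d)-(p-c_1)r,\qquad r\ge0,
\]
where $t<T$, $p$, $q$ and $d$ are fixed. As $v-x$ does not depend on $x$, the obstacle inequality $v\ge\Hc v$ reads $DU\le c_2$. The trace of the harvesting region $\{v=\Hc v\}$ is the \emph{harvesting set}
\[
\Sc=\{r\ge0:~DU(r)=c_2\}.
\]
A \emph{target} of $r\in\Sc$ is a maximizer of $U$ on $[0,r]$, that is, an optimal post-harvest stock. The value of $U$ at a target is $U(r)+c_2$, and a target never belongs to $\Sc$. Moreover, $U$ is constant on each connected component of $\Sc$, because its running maximum is constant near each point of $\Sc$.

\section{Shape characterization}\label{sec3}

\subsection{Renewal without delay}

A function $\phi$ on $\R_+$ is \emph{$c$-concave} if
\begin{equation}\label{cconc}
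\phi\big(\theta r_1+(1-\theta)r_2\big)\ \ge\ \theta\big(\phi(r_1)-c\big)+(1-\theta)\phi(r_2)
\end{equation}
for all $r_1\le r_2$ and $\theta\in[0,1]$.

\begin{Theorem}\label{T1}
In every model with $m=0$, every section is $c_2$-concave. Its harvesting set is either empty or a half-line $[\bar r,\infty)$ whose points have a common target.
\end{Theorem}

\noindent The proof is given in Section \ref{p1}.

\subsection{Renewal with delay}

For a section $U$ and $r_0\ge0$, define the \emph{profile} and the local harvesting set by
\[
U_{r_0}(y)=\frac{U(r_0+y)-U(r_0)}{c_2},\quad y\in[0,1],\qquad\quad
\Sc_{r_0}=\{y\in[0,1]:~r_0+y\in\Sc\}.
\]
By the obstacle inequality, every profile belongs to
\[
\Gc=\big\{\Gamma\in C([0,1]):~\Gamma(0)=0,~D\Gamma\le1\big\}.
\]
Our main result is a converse. We write $\|\cdot\|$ for the supremum norm on $[0,1]$.

\begin{Theorem}\label{T2}
Let $\Gamma\in\Gc$ and $\eps>0$. For every $m\ge1$, there exist a model with delay $m$, a section $U$ and $r_0>0$ such that
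\begin{enumerate}[(i)]
\item $\|U_{r_0}-\Gamma\|\le\eps$;
\item each of the sets $\Sc_{r_0}$ and $\{D\Gamma=1\}$ lies within distance $\eps$ of the other.
\end{enumerate}
If $m$ is large enough, depending on $\Gamma$ and $\eps$, one can take $g(e)=e$.
\end{Theorem}

Thus, for each $m\ge1$, the closure of the set of profiles is exactly $\Gc$. We can also quantify the failure of Theorem \ref{T1}. The \emph{concavity defect} of $U$ is the supremum of $\frac12(U(r_1)+U(r_2))-U(\frac{r_1+r_2}2)$ over $r_1,r_2\ge0$. It is at most $c_2/2$ for a $c_2$-concave function, and also for a symmetric $c_2$-concave function in the sense of \cite{CS04}.

\begin{Corollary}\label{C3}
There is an absolute constant $a>0$ such that, for all large $m$, among the models with delay $m$ and $g(e)=e$,
\begin{enumerate}[(i)]
\item some harvesting set has at least $a\sqrt m$ components, no two of which share a target;
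\item some section has a concavity defect of at least $amc_2$.
\end{enumerate}
If all concave yields are allowed, the number of such components and the ratio of the defect to $c_2$ are unbounded for each fixed $m\ge1$.
\end{Corollary}

Both results are proved in Section \ref{p6}. We do not claim that the orders $\sqrt m$ and $m$ are optimal, and we do not treat a linear yield with a short positive delay.

\section{Examples}\label{sec4}

Here is the idea of the construction. The stock stays near a large level, and a deviation $Y$ from that level costs about $Y^2$ per unit of time. A few deliveries are followed by a long period without renewal, so a shortfall costs an amount of order $T$. After the first order, the manager expects to buy $J$ lots of size $\ell$, but a rare rise of $Q$ would make them too expensive. She therefore keeps a reserve against the loss of lot $k$ until a \emph{release time} $s_k$, when the probability of that loss falls below $1/T$. She then decides whether the released reserve is worth a separate harvest.

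She may also reduce the first delivery by $w$, provided that she holds $w$ more units until it arrives. This makes each separate harvest more attractive. Each of these harvests then adds a convex kink to the value as a function of $w$, and we can place the kinks freely.

\subsection{Deterministic plans}

Fix $m\ge1$. Consider an integer $J\ge1$, real numbers $\ell\ge1$, $c>0$, $\kappa$, $f_0$ and $1>u_1>\dots>u_J>0$, dates $i_1,\dots,i_J$ and pending orders $e_1,\dots,e_{m-1}$, of one of two types.
\begin{itemize}
\item Type I: $i_k=1$ for all $k$, and $e_i=0$ for all $i$.
\item Type II: $J<m$, $i_k=k$, $u_k=u(J+\frac12-k)$ for some $u>0$, and $e_i\in[0,\ell]$.
\end{itemize}
Put $s_k=i_k-u_k^2$ and $s_{J+1}=m$, so that $0<s_1<\dots<s_{J+1}$ and $s_1<1$. For $s<m$, let $f(s)=f_0+\sum_{1\le i\le s}e_i$. For $S\subset\{1,\dots,J\}$, let $k_S(s)$ be the largest $k\in S$ with $s_k\le s$, or $0$ if there is none. Define
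\begin{align*}
\Sigma(w)&=\min_S\Big\{c|S|+\int_{s_1}^m\big(w+f(s)-\ell k_S(s)\big)^2ds\Big\},\\
\Phi(w)&=\kappa w-\Sigma(w),\qquad F_t(w)=\Phi(w)-(s_1-t)(f_0+w)^2.
\end{align*}

\begin{Definition}
These data form a plan if
\begin{enumerate}[(P1)]
\item $f(s_k)\ge k\ell$ for $k=1,\dots,J$;
\item $(m-s_J)\ell^2\ge c$;
\item $\Phi$ is nondecreasing on $[0,1]$.
\end{enumerate}
The shape of the plan is the function $\Gamma_0=(F_0-F_0(0))/c$ on $[0,1]$.
\end{Definition}

For $w\ge0$, (P1) shows that adding $J$ to a set $S$ that does not contain it lowers the integral by at least $(m-s_J)\ell^2$. By (P2), some minimizer in $\Sigma(w)$ therefore contains $J$.

\begin{Proposition}\label{Pplan}
Let $\Gamma\in C^2([0,1])$ with $\Gamma(0)=0$, and let $0<\eps\le1/8$. For every $m\ge1$ there is a plan of type I with $\|\Gamma_0-\Gamma\|\le\eps$. There is also one of type II if $m\ge16(1+\|\Gamma'\|+\|\Gamma''\|)/\eps$.
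\end{Proposition}

\noindent This is proved in Section \ref{p2}.

\subsection{The associated models}\label{models}

Fix a plan. We take renewal dates one unit apart and move the origin of time to $t_{m+1}$. From now on, the integer $T$ is the horizon in this clock, and the initial time $t$ lies in $(-1,0)$. The pending orders $d$ are $0,e_1,\dots,e_{m-1}$, due at times $0,1,\dots,m-1$. The order placed at time $i\ge0$ is denoted by $\xi_i$.

Let $\bar a=J\ell+1$ for type I and $\bar a=\ell$ for type II, and let $\bar f=f(m^-)+\bar a$. For large $T$, define the nominal path
\[
\bar Y(s)=\bar f-bs-\ell\,\#\{k:~i_k+m>s\},\qquad m\le s\le T,
\]
where $b$ is chosen so that $\int_m^T\bar Y=0$. Then $b\sim2\bar f/T$, and we may assume $0<b<1$. For a large number $\Lambda$, set
\begin{equation}\label{param}
\eta=\Lambda^{-2},\quad\lambda=(1-b)\Lambda,\quad\mu=\frac{1+b}\Lambda,\quad g_0=0,\quad c_2=c,\quad c_3=\bar P_m+\kappa,
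\end{equation}
where $\bar P_s=\Lambda^2e^{\mu s}$. The constants $\gamma,\sigma,c_1$ will be small.

We let $W$ start from $\omega$ at time $t$, write $\beta_s=W_s/\sqrt{2\log T}$, and take
\[
P_s=\bar P_se^{\sigma W_s-\sigma^2s/2},\qquad Q_s=\Lambda^{\chi_s}.
\]
The remaining data depend on the type.
\begin{itemize}
\item Type I: $\chi_s=-2+5s+\beta_s$. The function $g$ is piecewise linear with $g(0)=0$. For $k=1,\dots,J$ in turn, it rises by $\ell$ with slope $\Lambda^{1+u_k}$, and afterwards it has slope $1$.
\item Type II: $\chi_s=-2+3(s+\beta_s/u)/(J+\frac12)$ and $g(e)=e$.
\end{itemize}
In both cases $K$ is defined by $g(K)=\bar a$. Then $g$ is concave, with slope $1$ on $[K-1,K]$, and $Q$ is a geometric Brownian motion with $\rho,\varsigma>0$.

\begin{Proposition}\label{Preal}
Let $\Gamma_0$ be the shape of a plan, and let $\hat\Gamma_0(y)=\max\{\Gamma_0(y),\max_{[0,y]}\Gamma_0-1\}$. For every $\eps>0$, one of the models above, with $\gamma,\sigma,c_1>0$, has a section $U$ and a level $r_0>0$ such that
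\begin{enumerate}[(a)]
\item $\|U_{r_0}-\hat\Gamma_0\|\le\eps$;
\item $D\Gamma_0\ge1-\eps$ on $\Sc_{r_0}$;
\item every point of $\{D\Gamma_0>1\}$ is within distance $\eps$ of $\Sc_{r_0}$.
\end{enumerate}
\end{Proposition}

\noindent The proof occupies Sections \ref{p3} to \ref{p5}.

\section{Proof of the main results}\label{sec5}

\subsection{The case without delay}\label{p1}

\begin{Lemma}\label{Lstab}
Let $\phi$ be continuous, nondecreasing and $c$-concave on $\R_+$, and let $\pi\in\R$, $\pi'\ge0$. Then the following functions have the same three properties:
\begin{align*}
\phi_1(r)&=\max\Big\{\phi(r),\ \max_{0\le a\le r}\big(\phi(r-a)+\pi a-c\big)\Big\},\\
\phi_2(r)&=\max_{0\le e\le K}\big(\phi(r+g_0+g(e))-\pi'e\big),
\end{align*}
and $\phi\circ h$, for any continuous, nondecreasing and concave $h:\R_+\to\R_+$.
\end{Lemma}

\begin{proof}
Continuity and monotonicity are clear. Fix $r_1<r<r_2$ with $r=\theta r_1+(1-\theta)r_2$. For $\phi\circ h$, use $h(r)\ge\theta h(r_1)+(1-\theta)h(r_2)$ and $h(r_1)\le h(r_2)$.

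For $\phi_1$, subtract $\pi r$ from $\phi$ and $\phi_1$ to get functions $\psi$ and $\psi_1(r)=\max\{\psi(r),\max_{[0,r]}\psi-c\}$. Let $r_1'$ maximize $\psi$ on $[0,r_1]$. Then
\[
\psi_1(r)\ \ge\ \psi(r_1')-c\ \ge\ \psi_1(r_1)-c,
\]
which gives \eqref{cconc} if $\psi_1(r_2)\le\psi_1(r)$. Otherwise there is $r_2'\in(r,r_2]$ with $\psi(r_2')\ge\psi_1(r_2)>\psi(r_1')-c$. Write $r=\theta'r_1'+(1-\theta')r_2'$. Since $\theta'\le\theta$,
\[
\psi_1(r)\ge\theta'(\psi(r_1')-c)+(1-\theta')\psi(r_2')\ge\theta(\psi_1(r_1)-c)+(1-\theta)\psi_1(r_2).
\]

For $\phi_2$, let $a_1,a_2$ be the quantities delivered by optimal orders at $r_1,r_2$. Suppose that $r_1+a_1>r_2+a_2$. The deliveries $a_2+r_2-r_1$ and $a_1-r_2+r_1$ lie in $[a_2,a_1]$, have sum $a_1+a_2$, and exchange the two resulting stocks. The least order that delivers $a$ is convex in $a$, so their total cost is no larger, and they are optimal too. We may thus assume $r_1+a_1\le r_2+a_2$. The convex combination of the two orders then gives \eqref{cconc}, because $g$ is concave and $\phi$ is nondecreasing.
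\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Allow harvests only on a finite grid in $(t,T]$ that contains the remaining renewal dates. The value minus $x$ is then given by the discrete Bellman recursion, with compact action sets and continuous functions of polynomial growth. The terminal function is $\phi_1$ for $\phi=0$. Each step applies the operations $\phi_1$ and $\phi_2$, composes with the logistic flow, or takes an expectation. The flow has the form $r\mapsto Ar/(1+A'r)$ with positive random $A,A'$, so it is increasing and concave. By Lemma \ref{Lstab}, the restricted value is $c_2$-concave in $r$.

Given a simple strategy, postpone each harvest to the first grid point at or after it. Keep the orders and the harvested fractions. As the mesh tends to $0$, the payoff converges almost surely by continuity of the flow, and in $L^1$ by (F1). Merging simultaneous harvests can only increase it. Hence the restricted values converge to $v$, and $U$ is $c_2$-concave.

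Suppose $\Sc\ne\emptyset$. Let $\bar r=\min\Sc$ and let $r^*<\bar r$ be a target of $\bar r$, so that $U(\bar r)=U(r^*)-c_2$. For $r>\bar r$, inequality \eqref{cconc} at $r^*<\bar r<r$ gives $U(r)\le U(r^*)-c_2$. The obstacle inequality gives equality. Thus $\Sc=[\bar r,\infty)$, and $r^*$ is a target of all its points.
\end{proof}

\subsection{Construction of the plans}\label{p2}

\begin{Lemma}\label{Lpair}
Let $J=2N$, and suppose that $f$ is constant on each $[s_k,s_{k+1})$. Put
\[
\underline f_k=f(s_k)-k\ell,\qquad h_k(w)=(s_{k+1}-s_k)\,\ell\,(2w+2\underline f_k+\ell).
\]
If $w+\underline f_k\ge0$ for all $k$, and $h_{2j}(w)\ge\max\{c/2,\min(c,h_{2j-1}(w))\}$ for all $j$, then
\[
\Sigma(w)=\sum_{k=1}^J(s_{k+1}-s_k)(w+\underline f_k)^2+\sum_{j=1}^N\big(c+\min(c,h_{2j-1}(w))\big).
\]
\end{Lemma}

\begin{proof}
The integral over $[s_k,s_{k+1})$ exceeds the $k$-th term of the first sum by at least $(k-k_S(s_k))h_k$, with equality if $k-k_S(s_k)\le1$. Counting fixed costs, the pair $\{2j-1,2j\}$ therefore adds $2c$ if both indices are in $S$. It adds at least $c+h_{2j-1}$ or $c+h_{2j}$ if only one is, and at least $h_{2j-1}+2h_{2j}$ if neither is. Each of these is at least $c+\min(c,h_{2j-1})$. Equality holds when $S$ consists of the even indices and of the odd $k$ with $h_k\ge c$.
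\end{proof}

If the lemma applies on an interval, and the functions $h_k$ with $k$ odd are $c+A_j(w-w_j)$, $1\le j\le N$, then on that interval
\begin{equation}\label{kinks}
F_0(w)=-mw^2+\sum_{j=1}^NA_j(w-w_j)^++\text{an affine function}.
\end{equation}
The slope of the affine function can be chosen freely through $\kappa$.

\begin{proof}[Proof of Proposition \ref{Pplan}]
In both cases we put $\Psi(w)=c\Gamma(w)+mw^2$.

\medskip\noindent$\bullet$ \emph{Type I.}
Choose $c\in(0,1]$ so that $\Psi''>0$, and let $\ell\ge\max(2,1/\eps)$ be large. Starting from $w_1=0$, define
\[
A_j=\frac{c}{w_j+(2j-\frac12)\ell},\qquad \Psi'(w_{j+1})=\Psi'(w_j)+A_j,
\]
and stop at the first $N$ with $\Psi'(w_N)+A_N>\Psi'(1)$. We have $c/(2j\ell)\le A_j\le c/\ell$. Since the harmonic series diverges, $N$ is finite. Moreover $\sum_jA_j\le\Psi'(1)-\Psi'(0)+1$, and on $[0,1]$
\begin{equation}\label{slope}
0\ \le\ \sum_{j:\,w_j\le w}A_j-\big(\Psi'(w)-\Psi'(0)\big)\ \le\ c/\ell .
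\end{equation}

Take $J=2N$, $f_0=J\ell$ and $s_1=1/2$. For $k=J-2j+1$, set $s_{k+1}-s_k=A_j/(2\ell)$ and, if $j\ge2$, $s_{k+2}-s_{k+1}=2A_j/\ell$. For large $\ell$ we have $s_J\le3/4$ and $m-s_J\ge2A_1/\ell$, and (P1) and (P2) hold. We put $u_k=\sqrt{1-s_k}$. For $k=J-2j+1$ and $w\ge0$,
\[
h_k(w)=c+A_j(w-w_j),\qquad h_{k+1}(w)\ge2A_j(4j-3)\ell\ge c.
\]
Hence \eqref{kinks} holds. By \eqref{slope}, we can choose $\kappa$ so that $|F_0'-c\Gamma'|\le c/\ell$ almost everywhere on $[0,1]$. This gives $\|\Gamma_0-\Gamma\|\le\eps$. Finally $\Phi'=F_0'+f_0+w>0$ for large $\ell$, which is (P3).

\medskip\noindent$\bullet$ \emph{Type II.}
Take $\ell=4$ and $c=8/\eps\ge64$. Then $m\ge2c(1+\|\Gamma'\|+\|\Gamma''\|)$, so $3m/2\le\Psi''\le5m/2$. Let $N_0=\lfloor m/8\rfloor$. Let $w_1<\dots<w_N$ be the points $-3N_0,\dots,-6,-3$, followed by the points of $[0,1]$ at which $\Psi'-\Psi'(0)\in\{0,8,16,\dots\}$. Then $J=2N\le7m/8+2<m$, and $16(m-J)\ge c$, which gives (P2).

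We first compute with $u=0$, that is, with $s_k=k$. Prescribe
\[
\underline f_{2j-1}=\underline f_{2j}=c/8-2-w_j\ \ge\ 5,\qquad f_0=\underline f_0=\underline f_1.
\]
This is achieved by $e_k=4-(\underline f_{k-1}-\underline f_k)\in[0,4]$ for $k\le J$, and $e_k=0$ for $k>J$. For $w\ge-1$,
\[
h_{2j}(w)\ \ge\ h_{2j-1}(w)=c+8(w-w_j)\ \ge\ c/2,
\]
so \eqref{kinks} holds with $A_j=8$. We can thus choose $\kappa$ so that the left derivative of $F_0$ is within $4$ of $c\Gamma'$ on $[0,1]$. Then $\|\Gamma_0-\Gamma\|\le\eps/2$. Since $f_0\ge3N_0+6$, the left derivative of $\Phi$ on $[0,1]$ is at least $2f_0-m/2-4>0$.

Now keep all these data and take $u>0$ small. Then $f(s_k)=\underline f_{k-1}+4(k-1)\ge4k$, which is (P1). As $u\to0$, the functions $\Phi$ and $F_0$ converge locally uniformly to those just computed, so $\|\Gamma_0-\Gamma\|\le\eps$ for small $u$. The functions $\Phi(w)+mw^2$ are convex. Under convergence of convex functions, left derivatives are lower semicontinuous jointly in the function and the point. Hence (P3) holds for small $u$.
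\end{proof}

\subsection{Reduction to a quadratic criterion}\label{p3}

We work in the setting of Section \ref{models}, with $T$ large and fixed. Let $\nu=1$ for type I and $\nu=u/(2J+2)$ for type II. We describe the initial state by $(t,y,\omega)$, where $x=0$ and
\[
r=\Lambda+f_0-bt+y.
\]
Let $\Oc$ be the set of states with $-\nu^2/2\le t<0$, $|\omega|\le1$, $y\le1$ and $r\ge0$.

For a simple strategy, let $H_s$ be the total quantity harvested up to time $s$, and $\Nc_s$ the number of harvests. Put $Y=R-\Lambda$ and $w=\bar a-g(\xi_0)\in[0,\bar a]$. Define the profits and regrets of the orders by
\begin{align*}
\Pi_0(e)&=c_3(g(e)-e)-Q_0e,\\
\Pi_i(e)&=\bar P_{i+m}\,g(e)\mathbf 1_{i+m\le T}-(Q_i+c_3)e,\qquad1\le i\le T,\\
\Delta_i&=\max_{[0,K]}\Pi_i-\Pi_i(\xi_i)\ \ge\ 0.
\end{align*}
The variable $\Theta=\sum_{i=0}^T\max\Pi_i+\sum_{i=1}^{m-1}\bar P_ie_i-\kappa\bar a-c$ is a bounded function of $W_0,\dots,W_T$. We normalize the value function as follows:
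\begin{equation}\label{defV}
V(t,y,\omega)=v-(p-c_1)r-\Lambda^2\int_t^Te^{\mu s}ds-\E[\Theta\,|\,W_t=\omega]+\int_m^T\bar Y^2ds.
\end{equation}
This function is continuous. For fixed $(t,\omega)$, it differs from a section by a constant.

Let $V^0$ be given by \eqref{defV} for $\gamma=\sigma=c_1=0$, the supremum being taken over simple strategies.

\begin{Lemma}\label{Lnoise}
For fixed $T$ and $\Lambda$, $V\to V^0$ uniformly on $\Oc$ as $(\gamma,\sigma,c_1)\to0$.
\end{Lemma}

\begin{proof}
Use the same orders, harvesting times and fractions in both problems, and let $R$ and $R^0$ be the stocks. Put $\mathcal E_s=e^{\gamma(B_s-B_t)-\gamma^2(s-t)/2}$ and $\varrho=\sup_{[t,T]}\max(\mathcal E,1/\mathcal E)$. Between interventions, $R/\mathcal E$ solves $\dot x=\eta x(\lambda-\mathcal Ex)$, and its deliveries are divided by $\mathcal E$. Comparison of ordinary differential equations gives $R^0/\varrho\le R/\mathcal E\le\varrho R^0$. Hence $|R-R^0|\le(\varrho^2-1)R^0$, and the same bound holds for the harvested quantities. The payoffs therefore differ by at most
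\[
(H^0_T+R^0_T)\sup_{s\in[t,T]}\Big(\varrho^2|P_s-c_1-\bar P_s|+(\varrho^2-1)\bar P_s\Big).
\]
The first factor is at most $r+(T+1)(\eta\lambda^2/4+\bar a)$. The second does not depend on the strategy and tends to $0$ in $L^1$, uniformly on $\Oc$.
\end{proof}

In the rest of this subsection, $\gamma=\sigma=c_1=0$. By \eqref{param}, $\mu+\eta\lambda=2\eta\Lambda$, so that $d(\bar P_sR_s)=e^{\mu s}(\Lambda^2-Y_s^2)ds$ between interventions. Integrating, and using $(a-c)^+=a-c+(c-a)^+$ in $L$, we obtain $V^0=\sup\Jc$, where
\begin{equation}\label{exact}
\Jc=\E\Big[\kappa w-c\Nc_T-\int_t^Te^{\mu s}Y_s^2ds-\sum_{i=0}^T\Delta_i+(c-\bar P_TR_T)^+\Big]+\int_m^T\bar Y^2ds.
\end{equation}

We next identify the orders at dates $1\le i\le T-m$. As a function of the delivered quantity, $\Pi_i$ is piecewise linear with slopes $\bar P_{i+m}-(Q_i+c_3)/g'$. As $\Lambda\to\infty$, we have $c_3\sim\Lambda^2$ and $\bar P_{i+m}-c_3\sim(1+b)i\Lambda$. Each slope therefore tends to $+\infty$ if $\chi_i$ is below a critical value, and to $-\infty$ if $\chi_i$ is above it. The critical value is $1$ when $g'=1$, and $3+u_k$ when $g'=\Lambda^{1+u_k}$.

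By the definition of $\chi$, the pieces whose slope tends to $+\infty$ deliver in total
\[
a_i=\ell\,\#\{k:~i_k=i,\ \beta_i<u_k\}+\hat a_i,
\]
where the \emph{extra supply} $\hat a_i\in[0,\bar a]$ is a function of $\beta_i$ that does not depend on $\Lambda$, and
\begin{equation}\label{extra}
\hat a_i=0\quad\text{unless}\quad i\ge i_J\ \text{ and }\ \beta_i\le-\nu i.
\end{equation}
Indeed, for type I, extra supply requires $\beta_1<-2$ if $i=1$, and $\beta_i<6-5i$ if $i\ge2$. For type II, it requires $i>J$ and $\beta_i<-u(i-J-\frac12)$. We say that lot $k$ \emph{fails} if $\beta_{i_k}\ge u_k$.

The slopes diverge uniformly when $\chi_i$ stays away from the critical values, and $\beta_i$ has a density that is bounded uniformly on $\Oc$. So there are constants $\Xi_\Lambda\to\infty$ such that
\begin{equation}\label{regret}
\Delta_i\ \ge\ \Xi_\Lambda\,|g(\xi_i)-a_i|,\qquad1\le i\le T-m,
\end{equation}
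for all strategies, on an event whose probability tends to $1$ uniformly on $\Oc$.

Define the linearized deviation and criterion by
\begin{align*}
\tilde Y_s&=
\begin{cases}
f(s)+y-bs-H_s,&t\le s<m,\\
\bar f+y-w-bs+\sum_{1\le i\le s-m}a_i-H_s,&m\le s\le T,
\end{cases}\\
\tilde\Jc&=\E\Big[\kappa w-c\Nc_m-\int_t^T\tilde Y_s^2ds\Big]+\int_m^T\bar Y^2ds.
\end{align*}

\begin{Lemma}\label{Llin}
If $\Lambda$ is large enough, the following holds at every state of $\Oc$.
\begin{enumerate}[(i)]
\item Every simple strategy with $\Jc\ge-T$ satisfies $\Jc\le\tilde\Jc+1/T$.
\item Let $y\ge0$ and $w^0\in[0,1]$, and let a bounded number of harvests be given, with $H_T\le T^2$. There are orders, with $w=w^0$ on $\{\beta_0\le\nu\}$, for which the strategy is admissible and $\Jc\ge\tilde\Jc-c\,\E[\Nc_T-\Nc_m]-1/T$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $C_T$ denote constants that depend only on the plan and on $T$. The drift of $Y$ is
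\[
-b-(1+b)Y/\Lambda-Y^2/\Lambda^2.
\]
It is negative for $Y>0$, so $-\Lambda\le Y\le C_T\le\Lambda$. It therefore differs from $-b$ by at most $3|Y|/\Lambda$, and is at most $4$ in absolute value. Thus
\begin{equation}\label{lin}
\sup_s|Y_s-\tilde Y_s|\ \le\ \frac3\Lambda\int_t^T|Y_s|ds+\sum_{i=1}^{T-m}|g(\xi_i)-a_i|.
\end{equation}

(i) By \eqref{exact}, $\E[\int Y^2+\sum\Delta_i]\le C_T$. The last sum in \eqref{lin} is bounded, and by \eqref{regret} it tends to $0$ in probability. Hence \eqref{lin} tends to $0$ in $L^2$, and $\E\int(e^{\mu s}Y^2-\tilde Y^2)\to0$, uniformly over the states and strategies considered.

If there is a harvest in $(m,T]$, then $(c-\bar P_TR_T)^+\le c(\Nc_T-\Nc_m)$. If there is none and $\bar P_TR_T<c$, then $R\le5$ on $[T-1,T]$, which has probability at most $C_T/(\Lambda-5)^2$. Dropping the regrets in \eqref{exact} gives (i).

(ii) On $\{\beta_0\le\nu\}$, take $\xi_0=K-w^0$. On this event $Q_0\le1/\Lambda$, and $g(e)-e$ is maximal on $[K-1,K]$, so $\Delta_0\le K/\Lambda\le\bar a/\Lambda$. In all other cases let $\xi_i$ maximize $\Pi_i$. The drift and the jumps being bounded, we have $|Y|\le C_T$, so the strategy is admissible for large $\Lambda$. We conclude from \eqref{exact}, \eqref{regret} and \eqref{lin} as before.
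\end{proof}

\subsection{Convergence of the value functions}\label{p4}

For each large $T$, fix $\Lambda\ge T$ as in Lemma \ref{Llin}. Then fix $\gamma,\sigma,c_1\in(0,\Lambda^{-3}]$ such that $|V-V^0|\le1/T$ on $\Oc$, by Lemma \ref{Lnoise}. Write $V_T$ for the resulting function $V$, and set
\[
G(t,y)=\max\Big\{F_t(y),\ \max_{[0,y]}F_t-c\Big\},\qquad y\in[0,1].
\]

\begin{Proposition}\label{Pconv}
Let $T\to\infty$ along any sequence, and let $(t,y,\omega)\in\Oc$ depend on $T$.
\begin{enumerate}[(i)]
\item If $V_T(t,y,\omega)$ is bounded below, then $\liminf y\ge0$ and $V_T(t,y,\omega)\le G(t,y^+)+o(1)$.
\item If $y\ge0$, then $V_T(t,y,\omega)\ge G(t,y)-o(1)$.
\end{enumerate}
In particular, $V_T\to G$ uniformly on $[-\nu^2/2,0)\times[0,1]\times[-1,1]$.
\end{Proposition}

\begin{proof}
Fix $\eps>0$ smaller than $s_1$, $u_J^2$ and all the differences $s_{k+1}-s_k$. The constants in $O(\eps)$ depend only on the plan.

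\medskip\noindent\emph{Step 1: Gaussian estimates.}
Let $\Omega_s$ be the event that $|W|\le(\log T)^{1/4}$ on $[t,s]$. Then $\P(\Omega_m)\to1$. For fixed $s\in(0,i_k)$, the Gaussian tail asymptotics give, uniformly on $\Omega_s$,
\begin{equation}\label{tail}
\P(\text{lot $k$ fails}\,|\,\Fc_s)=T^{-(i_k-s_k)/(i_k-s)+o(1)}.
\end{equation}
For large $T$ and all $i\ge1$, we also have $\P(\beta_i\le-\nu i)\le T^{-\nu^2i/8}$. With \eqref{extra} and $|t|\le\nu^2/2$, we get
\begin{equation}\label{rare}
\sum_{i\ge1}i\,\P(\hat a_i\ne0)\to0,\qquad\P(\beta_0>\nu)=o(1/T).
\end{equation}

\medskip\noindent\emph{Step 2: the cost after time $m$.}
On $[m,T]$, let $\Upsilon=\tilde Y-\bar Y$. Explicitly,
\begin{equation}\label{ups}
\Upsilon_s=y-w+J\ell-H_s-\ell\,\#\{k:~i_k+m\le s,\ \text{lot $k$ fails}\}+\sum_{1\le i\le s-m}\hat a_i.
\end{equation}
With $\mathcal R=\kappa w-c\Nc_m-\int_t^m\tilde Y^2ds$, we have $\mathcal R\le|\kappa|\bar a$ and
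\begin{equation}\label{split}
\tilde\Jc=\E[\mathcal R]-\E\int_m^T(\Upsilon^2+2\Upsilon\bar Y)ds.
\end{equation}
For large $T$, the function $\bar Y$ is positive on $[m,m+i_J]$, decreases afterwards and has integral $0$. So $I(s)=\int_m^s\bar Y$ satisfies $0\le I(s)\le\bar f(s-m)$ and $I(T)=0$. The process $\Upsilon$ increases only through extra supply. Hence
\[
\int_m^T\Upsilon\bar Yds=-\int_{(m,T]}I\,d\Upsilon\ \ge\ -\bar f\sum_ii\,\hat a_i,
\]
and \eqref{rare} gives
\begin{equation}\label{upper}
\tilde\Jc\ \le\ \E[\mathcal R]-\E\int_m^T\Upsilon^2ds+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the reserves are kept.}
Under the assumption of (i), Lemma \ref{Llin} provides strategies with $V_T\le\tilde\Jc+3/T$. By \eqref{upper}, $\E\int\Upsilon^2$ is bounded, so
\begin{equation}\label{short}
\P\big(\Upsilon<-\eps\text{ on }[m+i_J,T]\big)=O(1/T).
\end{equation}
We claim that, with probability tending to $1$,
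\begin{equation}\label{reserve}
H_{s_k-\eps}\ \le\ y-w+(k-1)\ell+\eps,\qquad k=1,\dots,J+1.
\end{equation}
Let $E_k\in\Fc_{s_k-\eps}$ be the event that the $k$-th inequality is false. Let $E_k'$ be the event that the lots $k,\dots,J$ all fail and that there is no extra supply. By \eqref{ups} and \eqref{short}, $\P(E_k\cap E_k')=O(1/T)$. Since $\P(E'_{J+1})\to1$, we get $\P(E_{J+1})\to0$.

Let $k\le J$. The thresholds $u_k$ decrease, so by \eqref{extra} the event $E_k'$ occurs as soon as the following three conditions hold: lot $k$ fails; the increments of $W$ between consecutive integers of $[i_k,i_J]$ are nonnegative; and $\beta_i-\beta_{i_J}>-\nu i$ for all $i>i_J$. The last two conditions are independent of $\Fc_{i_k}$, and their joint probability is at least $2^{-J}$ for large $T$. By \eqref{tail}, $T\,\P(E_k'|\Fc_{s_k-\eps})\to\infty$ uniformly on $\Omega_{s_k-\eps}$. Hence $\P(E_k\cap\Omega_{s_k-\eps})\to0$, which proves the claim.

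\medskip\noindent\emph{Step 4: the upper bound.}
On the event \eqref{reserve}, we have $0\le w\le y+\eps$. In particular $y\ge-\eps$ for large $T$. Let $S$ be the set of $k\in\{1,\dots,J\}$ such that a harvest occurs in $(s_k-\eps,s_{k+1}-\eps]$.

Let $s\in[s_k,s_{k+1}-\eps]$ and $j=k_S(s)$. No harvest occurs after $s_{j+1}-\eps$ and up to time $s$, so $H_s\le H_{s_{j+1}-\eps}$. By \eqref{reserve},
\[
\tilde Y_s\ \ge\ w+f(s)-\ell k_S(s)-\eps-bs.
\]
The quantity $w+f-\ell k_S$ is bounded, and nonnegative by (P1). For large $T$, it follows that
\[
c|S|+\int_{s_1}^m\tilde Y^2ds\ \ge\ \Sigma(w)-O(\eps).
\]
If there is no harvest in $(t,s_1-\eps]$, then $\tilde Y_s=f_0+y-bs$ there, and (P3) gives
\[
\mathcal R\ \le\ \Phi(w)-(s_1-t)(f_0+y)^2+O(\eps)\ \le\ F_t(y^+)+O(\eps).
\]
Otherwise $\Nc_m\ge|S|+1$ and $\tilde Y_s\ge f_0+w-\eps-bs$ there, so $\mathcal R\le F_t(w)-c+O(\eps)$. Since $F_t$ is Lipschitz on $[0,2]$, uniformly in $t$, both cases give $\mathcal R\le G(t,y^+)+O(\eps)$. Off the event \eqref{reserve} we use $\mathcal R\le|\kappa|\bar a$. As $\eps$ is arbitrary, (i) follows from \eqref{upper}.

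\medskip\noindent\emph{Step 5: the lower bound.}
If $G(t,y)=F_t(y)$, let $w^0=y$. Otherwise let $w^0$ maximize $F_t$ on $[0,y]$. Let $S$ be a minimizer in $\Sigma(w^0)$ that contains $J$. We harvest as follows.
\begin{itemize}
\item If $w^0<y$, harvest $y-w^0$ at time $t+\eps$.
\item For $k\in S$, on the event $\Omega_{s_k+\eps}$, raise $H$ to $y-w^0+k\ell$ at time $s_k+\eps$. Let $k^*$ be the last $k$ for which this is done, or $0$ if there is none.
\item Harvest each extra supply $\hat a_i\neq0$ at time $i+m$. For each lot $k>k^*$ that does not fail, harvest $\ell$ at time $i_k+m$.
\end{itemize}
We use the orders of Lemma \ref{Llin}(ii). Then $\mathcal R$, $\Upsilon$ and $\bar Y$ are bounded uniformly in $T$. On $\Omega_m$, for large $T$, we have $w=w^0$ and $k^*=J$, and no lot fails. On this event $\Upsilon=0$ and $\mathcal R\ge G(t,y)-O(\eps)$. Moreover
\[
\E[\Nc_T-\Nc_m]\ \le\ J\,\P(\Omega_m^c)+\sum_i\P(\hat a_i\ne0)\ \to\ 0.
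\]

It remains to control the long interval $[m+i_J,T]$. There, by \eqref{ups},
\[
\Upsilon=w^0-w-\ell\,\#\{k\le k^*:~\text{lot $k$ fails}\}.
\]
The event $\{k\le k^*\}$ is contained in $\Omega_{s_k+\eps}$. By \eqref{tail} with $s=s_k+\eps$ and by \eqref{rare}, this value is nonzero with probability $o(1/T)$. The last term of \eqref{split} therefore tends to $0$, and (ii) follows.
\end{proof}

\subsection{The harvesting sets}\label{p5}

Uniform convergence alone does not show that $v$ touches its obstacle, still less that it does so at several stocks in one section. For this we use the test function argument from the stability theory of viscosity solutions \cite{CIL}, applied to several copies of the stock.

\begin{Lemma}\label{Lmart}
Suppose that $t<T$ is not a renewal date and that $v(t,z,d)>\Hc v(t,z,d)$. Let $Z^0$ be the state process without harvests. Then $v(t,z,d)=\E[v(\vartheta,Z^0_\vartheta,d)]$ for every stopping time $\vartheta$ that does not exceed the exit time of $(s,Z^0_s)$ from a small neighbourhood of $(t,z)$.
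\end{Lemma}

\begin{proof}
By (F2), there is a neighbourhood on which $v$ is bounded and $v\ge\Hc v+\iota$, with $\iota>0$. Take the strategy given by (F3) for $\eps$, with first harvesting time $\tau_1$. Then
\[
v(t,z,d)-\eps\le\E\big[v(\vartheta\wedge\tau_1,Z^0_{\vartheta\wedge\tau_1},d)\big]-\iota\,\P(\tau_1\le\vartheta)\le v(t,z,d)-\iota\,\P(\tau_1\le\vartheta).
\]
Thus $\P(\tau_1\le\vartheta)\le\eps/\iota$, and we let $\eps\to0$.
\end{proof}

Along the process without harvests, write $y_s=R_s-\Lambda-f_0+bs$. For $s<0$, and while $y_s$ and $W_s$ remain bounded, the drift and the volatility of $y_s$ are $o(1)$ as $T\to\infty$. Since $\sigma,c_1\le\Lambda^{-3}$, the drift of $(P_s-c_1)R_s$ is then
\[
\Lambda^2e^{\mu s}-(f_0+y_s)^2+o(1).
\]
The conditional expectation in \eqref{defV} is a martingale. So, starting from a bounded state $(t,y,\omega)$ outside the harvesting region, Lemma \ref{Lmart} gives
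\begin{equation}\label{drift}
\E[V_T(\vartheta,y_\vartheta,W_\vartheta)]-V_T(t,y,\omega)=\big((f_0+y)^2+o(1)\big)\,\E[\vartheta-t],
\end{equation}
provided that $\vartheta$ does not exceed the exit time from a small enough neighbourhood, which may depend on $T$.

\begin{proof}[Proof of Proposition \ref{Preal}]
Choose points $y^1,\dots,y^M\in(0,1)$ of $\{D\Gamma_0>1\}$ that form an $\eps/2$-net of this set. We allow $M=0$. Put $G_j(t)=\max_{[0,y^j]}F_t$. Fix an open interval of times in $(-\nu^2/2,0)$, so close to $0$ that $\|F_t-F_0\|\le c\eps/4$ and $DF_t(y^j)>c$ for all $j$. Near such a point $(t,y^j)$, we have $G=G_j-c$.

There are a time $t^*$ in this interval and a quadratic polynomial $\varphi$ such that $\sum_jG_j-\varphi$ has a strict local maximum at $t^*$. To find them, subtract a steep parabola to get an interior maximum $t^*$, and then subtract $(t-t^*)^2$.

Let $w^j$ be any maximizer of $F_{t^*}$ on $[0,y^j]$. The function $t\mapsto\sum_jF_t(w^j)$ touches $\sum_jG_j$ from below at $t^*$, so
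\begin{equation}\label{touch}
\varphi'(t^*)=\sum_j(f_0+w^j)^2.
\end{equation}
These maximizers form a compact subset of $[0,y^j)$, and $f_0>0$. Hence there is $\iota>0$ such that, for all $j$ and all maximizers,
\begin{equation}\label{gap}
(f_0+y^j)^2\ \ge\ (f_0+w^j)^2+2\iota.
\end{equation}

By Proposition \ref{Pconv}, the function
\[
(t,x^1,\dots,x^M,\omega)\ \mapsto\ \sum_jV_T(t,x^j,\omega)-\varphi(t)-\sum_j(x^j-y^j)^2-\iota\omega^2
\]
has local maxima at points $(t_T,y^1_T,\dots,y^M_T,\omega_T)\to(t^*,y^1,\dots,y^M,0)$. Let $U$ be the section at $(t_T,\omega_T)$, and let $r_0=\Lambda+f_0-bt_T$. We show that (a), (b) and (c) hold for large $T$.

\medskip\noindent(a) This follows from Proposition \ref{Pconv} and $\|F_{t^*}-F_0\|\le c\eps/4$.

\medskip\noindent(b) Suppose that points of $\Sc_{r_0}$ converge to $y$ along a subsequence. At their targets, $V_T$ converges to $G(t^*,y)+c$. By Proposition \ref{Pconv}(i), the targets are bounded in the $y$ coordinate, and each of their limit points $\hat y$ satisfies
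\begin{equation}\label{target}
\hat y\in[0,y],\qquad G(t^*,\hat y)\ \ge\ G(t^*,y)+c.
\end{equation}
Thus $DF_{t^*}(y)\ge c$, and $D\Gamma_0(y)\ge1-\eps/2$. Property (b) follows by compactness.

\medskip\noindent(c) It suffices to show that all the $y^j_T$ belong to $\Sc_{r_0}$ for large $T$. If $y^j_T\in\Sc_{r_0}$, let $\hat y^j_T$ be the $y$ coordinate of one of its targets. Otherwise let $\hat y^j_T=y^j_T$. In both cases $\hat y^j_T$ is outside the harvesting region.

Start processes without harvests from all the points $y^j_T$ and $\hat y^j_T$, with the same Brownian motions. Stop them at the first time $\vartheta>t_T$ at which one of them leaves a small neighbourhood of its initial point. The flow preserves the order of stocks. By the obstacle inequality, which is an equality at time $t_T$ when $\hat y^j_T\ne y^j_T$, the increment of $V_T$ along the process started from $y^j_T$ is at least its increment along the process started from $\hat y^j_T$. We combine this with \eqref{drift}, the local maximum property and It\^o's formula for the test function. After division by $\E[\vartheta-t_T]$, we get
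\begin{equation}\label{ineq}
\sum_j(f_0+\hat y^j_T)^2\ \le\ \varphi'(t^*)+\iota+o(1).
\end{equation}

Suppose that, along a subsequence, the set of $j$ with $y^j_T\notin\Sc_{r_0}$ is fixed and nonempty. For these $j$, we have $\hat y^j_T\to y^j$. For the other $j$, by \eqref{target}, every limit point $\hat y$ of $\hat y^j_T$ satisfies $G(t^*,\hat y)\ge G_j(t^*)$, and so it maximizes $F_{t^*}$ on $[0,y^j]$. By \eqref{touch} and \eqref{gap}, the lower limit of the left side of \eqref{ineq} is at least $\varphi'(t^*)+2\iota$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{T2} and Corollary \ref{C3}}\label{p6}

The map $\Gamma_0\mapsto\hat\Gamma_0$ is $1$-Lipschitz for the supremum norm and fixes every element of $\Gc$. The map $D$ is $2$-Lipschitz.

\begin{proof}[Proof of Theorem \ref{T2}]
By compactness, there is $\iota\in(0,1)$ such that $\iota(1+\|\Gamma\|)\le\eps$, and $(1+\iota)D\Gamma\le1-\iota$ at all points at distance at least $\eps$ from $\{D\Gamma=1\}$. Approximate $(1+\iota)\Gamma$ by a $C^2$ function vanishing at $0$, and apply Proposition \ref{Pplan}. This gives a plan with $\|\Gamma_0-(1+\iota)\Gamma\|\le\iota/4$, of type I for any $m\ge1$ and of type II for large $m$.

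Apply Proposition \ref{Preal} with accuracy $\iota/4$. Then $\|U_{r_0}-\Gamma\|\le\iota/2+\iota\|\Gamma\|\le\eps$. On $\{D\Gamma=1\}$ we have $D\Gamma_0\ge1+\iota/2$, so (c) applies. At distance at least $\eps$ from this set we have $D\Gamma_0\le1-\iota/2$, so by (b) there is no point of $\Sc_{r_0}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
We use Proposition \ref{Pplan} with $\eps=1/8$, and then Proposition \ref{Preal} with a sufficiently small accuracy.

(i) Let $\Gamma(y)=2My+2\sin(2\pi My)$, for an integer $M\ge1$. At $y^j=(j+\frac34)/M$, $0\le j<M$, we have $\Gamma(y^j)=2j-\frac12$ and $\max_{[0,y^j]}\Gamma\in[2j+\frac52,2j+3]$. Hence $D\Gamma_0(y^j)>1$, and the numbers $\hat\Gamma_0(y^j)$ are more than $1$ apart. We obtain $M$ points of $\Sc$ at which $U$ takes different values. They lie in different components, and these components share no target. Since $1+\|\Gamma'\|+\|\Gamma''\|\le96M^2$, a plan of type II exists when $m\ge128\cdot96\,M^2$.

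(ii) Let $\Gamma(y)=Ay^2$ with $A>0$. We obtain a profile within $1/4$ of $\Gamma$, and thus a defect of at least $(A/4-1/2)c_2$. A plan of type II exists when $m\ge128(1+4A)$.

Plans of type I exist for all $M$, $A$ and $m\ge1$, which gives the last assertion.
\end{proof}

\end{document}
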